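\documentclass[11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EE}{\mathbb E}
\newcommand{\ox}{\otimes}
\newcommand{\hs}{h_{\mathrm{sep}}}
\newcommand{\Ef}{E_{\mathrm F}}
\newcommand{\Ec}{E_{\mathrm C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{\Large\textbf{Dimension-free limits on collective entanglement preparation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preparing many copies of a bipartite state together can be easier than preparing them one by one, and the known general limits on this advantage become trivial in large dimension. We prove a limit that is independent of the dimension. For a bipartite test $0\le M\le I$, $M\neq0$, let $\hs(M)$ be its largest acceptance probability on separable states. We show that
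\[
\hs(M^{\ox n})^{-1}-1\ \ge\ c\,n\,\bigl(\hs(M)^{-1}-1\bigr)
\]
with a universal constant $c>0$. This is a parallel repetition theorem with decay $1/n$ for arbitrary tests on two unentangled systems. It establishes the weak multiplicativity conjecture in the range $\hs(M)^n\ge1/2$; exponential decay beyond that range remains open. We also show that if $\rho$ is at trace distance $\Delta$ from the separable states, then no separable state has fidelity above $64/(n\Delta^2)$ with $\rho^{\ox n}$. The proof constructs, by a recursion on a binary tree, one measurement that estimates all observables on which three parties nearly agree. In the other direction, we give explicit Bell-diagonal states of $m$ qubits per party whose entanglement cost is at most $1/2+o(1)$ times their entanglement of formation, the latter being of order $(\log m)^{-3}$. The equality of these two quantities for two-qubit Bell-diagonal states therefore fails for correlated Pauli noise.
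\end{abstract}

{\small\tableofcontents}

\section{Introduction}

The entanglement cost of a state is its regularized entanglement of formation~\cite{HHT01}, and the regularization accounts for what can be saved by preparing many copies at once. Fang~\cite{Fang26a} showed that nothing is saved for two-qubit Bell-diagonal states, by extending a one-pair entropy bound to arbitrarily correlated pairs. The same conclusion is now known whenever one party holds a qubit~\cite{Dong26,AF26}. It fails in general~\cite{Has09}, and explicit counterexamples to additivity are available~\cite{SG26,Fang26b,CLW26}. This raises two questions. Does any one-pair bound survive collective preparation for all states, at a loss independent of the dimension? And is Bell-diagonal structure alone enough to prevent a saving?

The basic form of the first question concerns the largest probability $\hs(M)$ with which a separable state passes a test $M$. When the test is repeated, Alice may entangle her $n$ systems and Bob may entangle his. They can then pass two tests almost as often as one~\cite{HW08,GHP10}. The weak multiplicativity conjecture asserts that nevertheless $\hs(M^{\ox n})\le\hs(M)^{cn}$ for a universal $c>0$~\cite{Mon13,LW17}. Exponential decay is known for separable tests~\cite{HM13}, random subspaces~\cite{Mon13} and the antisymmetric subspace~\cite{CSW12}. For general $M$, the known exponents vanish as the dimension grows~\cite{BCY11,LW17}. To our knowledge, it was not known whether any fixed number of repetitions reduces every test of value $1/2$ to value $1/4$.

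We prove that a fixed number does. The odds against passing $n$ tests are at least $cn$ times the odds against passing one, in every dimension (Theorem~\ref{thm:repetition}). This gives weak multiplicativity as long as $\hs(M)^n\ge1/2$, and decay of order $1/n$ afterwards. We also bound the fluctuations of any entanglement witness on separable states of $n$ pairs (Theorem~\ref{thm:deviation}). It follows that $O(\Delta^{-2})$ copies of a state at distance $\Delta$ from the separable set can be told apart from all separable states, however those correlate the copies (Corollary~\ref{cor:states}). The decay we obtain is polynomial. It does not settle the full conjecture or give a dimension-free lower bound on the asymptotic cost.

The proof rests on a difference between two blocks of copies and three. Two blocks can return the same random value of a witness through quantum correlations alone. When three blocks nearly agree, we show that their common value is nearly a function of two local classical variables. These variables come from a measurement built recursively from the state. The dimension affects only the initial noise in the recursion, and that noise decays geometrically.

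The second question has a negative answer. We construct Bell-diagonal states from anticommuting Pauli operators whose cost is asymptotically at most half of their entanglement of formation (Theorem~\ref{thm:bell}). These states are weakly entangled, and the saving is already strict with $500$ qubits per party.

\section{Preliminaries}
We fix notation and record two elementary facts about weighted inner products.

\paragraph{Notation.}
Systems are finite dimensional, $\log$ has base two, and $S$ is the von Neumann entropy in bits. We write $s_+:=\max\{s,0\}$, $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2$, and $\Var_\sigma(W):=\tr\sigma W^2-(\tr\sigma W)^2$. The words \emph{product} and \emph{separable} always refer to the cut between Alice and Bob. In particular, a product state $\alpha\ox\beta$ on $A^nB^n$ may be entangled within $A^n$ and within $B^n$. For Hermitian $W$ on $AB$, set
\begin{align}
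\hs(W):=\max_{\sigma\text{ separable}}\tr\sigma W.
\end{align}
If a unit vector $\psi$ has Schmidt rank at most $r$, then Cauchy--Schwarz gives
\begin{align}
\ket\psi\bra\psi\le r\sigma,
\label{eq:rank}
\end{align}
where $\sigma$ is the separable state obtained by dephasing $\psi$ in its Schmidt basis.

\paragraph{Entanglement cost.}
The entanglement of formation $\Ef(\rho)$ is the least average of $S(\psi_A)$ over pure-state ensembles for $\rho$, and $\Ec(\rho)=\lim_n\Ef(\rho^{\ox n})/n$~\cite{HHT01}. In Section~\ref{sec:bell} we use the broadcasting inequality~\cite[Theorem~1]{WBKBK26}, also proved in Refs.~\cite{Sch26,MRS26}: if both pair marginals of a state $\omega$ on $AA'BB'$ equal $\rho$, then
\begin{align}
\Ec(\omega)\ge2\Ec(\rho).
\label{eq:broadcast}
\end{align}

\paragraph{Weighted inner products.}
For a full-rank state $\alpha$, the Kubo--Martin--Schwinger (KMS) inner product on the real space of Hermitian operators is $\langle X,Y\rangle_\alpha:=\tr(\alpha^{1/2}X\alpha^{1/2}Y)$. It is multiplicative under tensor products, and Cauchy--Schwarz gives
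\begin{align}
\|X\|_\alpha^2\le\tr\alpha X^2.
\label{eq:kms}
\end{align}
Adjoints of maps, and inequalities between maps, refer to this inner product. We call a map \emph{positive} if it preserves positive semidefinite operators. A positive unital map does not increase the operator norm of a Hermitian operator. Hence its eigenvalues have modulus at most one, and if it is self-adjoint it is bounded above by the identity map $1$.

\paragraph{Correlation maps.}
Let $\omega$ be a state on $CD$ with full-rank marginals. Its correlation map from $C$ to $D$ is
\begin{align}
Q(X):=\omega_D^{-1/2}\tr_C[(X\ox I)\omega]\,\omega_D^{-1/2},
\qquad
\langle QX,Y\rangle_{\omega_D}=\tr\omega(X\ox Y).
\end{align}
It is positive and unital, and $\tr\omega_DQ(X)=\tr\omega_CX$. Its adjoint is the correlation map from $D$ to $C$. Thus $Q^*Q$ is positive and unital, so
\begin{align}
0\le Q^*Q\le1,
\qquad
|\tr\omega(X\ox Y)|\le\|X\|_{\omega_C}\|Y\|_{\omega_D}.
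\label{eq:contraction}
\end{align}

\paragraph{Measurements and ensembles.}
Given a full-rank state $\alpha$, a finite POVM $E=\{E_x\}$ defines an ensemble $\alpha=\sum_xp_x\alpha^x$, with $p_x:=\tr\alpha E_x$ and $\alpha^x:=\alpha^{1/2}E_x\alpha^{1/2}/p_x$. Zero elements are discarded. Give real functions of the outcome the norm $\|f\|^2:=\sum_xp_xf(x)^2$, and define
\begin{align}
R_Ef:=\sum_xf(x)E_x,
\qquad
\Gamma_E:=R_ER_E^*.
\end{align}
Then $(R_E^*X)(x)=\tr\alpha^xX$. The map $\Gamma_E$ is positive and unital, so
\begin{align}
0\le\Gamma_E\le1,
\qquad
\langle X,\Gamma_EX\rangle_\alpha=\sum_xp_x(\tr\alpha^xX)^2.
\label{eq:gamma}
\end{align}

\section{Collective preparation of arbitrary states}
\label{sec:general}

We bound the fluctuations of a witness on separable states of many pairs. We then derive parallel repetition and its consequences for states and channels.

\subsection{A general bound in every dimension}

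Measuring a Hermitian operator $W$ on each of $n$ pairs gives real outcomes $w_1,\dots,w_n$. Let $\bar w$ be their mean, $\bar w_K$ their mean over a set $K$ of pairs, and $s^2:=\frac1{n-1}\sum_i(w_i-\bar w)^2$.

\begin{theorem}[Deviation bound]
\label{thm:deviation}
For every Hermitian $W$ on $AB$, every $n\ge3$, and every separable state on $A^nB^n$,
\begin{align}
\EE\bigl(\bar w-\hs(W)\bigr)_+^2\le\frac{14}{\lfloor n/3\rfloor}\,\EE s^2.
\end{align}
\end{theorem}

The proof compares three randomly chosen blocks of pairs. Their means are close to each other by sampling alone. The next lemma turns this agreement into a decomposition of one block into product states on which its mean is nearly deterministic. The measurement it requires is constructed in Section~\ref{sec:tree}.

\begin{lemma}[Agreement of three blocks]
\label{lem:agreement}
Let $\alpha$ be a state on $A_0A_1A_2$, let $\beta$ be a state on $B_0B_1B_2$, and let $W_j$ be Hermitian on $A_jB_j$. Write $\langle\cdot\rangle$ for the expectation in $\alpha\ox\beta$, and put
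\begin{align}
D:=\frac12\sum_{j=1}^2\bigl\langle(W_0-W_j)^2\bigr\rangle.
\end{align}
For every $\eta>0$ there are finite ensembles $\alpha_{A_0}=\sum_xp_x\alpha^x$ and $\beta_{B_0}=\sum_yq_y\beta^y$ such that
\begin{align}
\sum_{x,y}p_xq_y\Var_{\alpha^x\ox\beta^y}(W_0)\le7D+\eta.
\label{eq:agreement}
\end{align}
\end{lemma}

\begin{proof}
We take KMS inner products on the supports of the one-system marginals, and inside such a product we replace $W_j$ by its compression to these supports. Compression changes neither $\langle W_0W_j\rangle$ for $j=1,2$ nor the mean of $W_0$ in any member of the ensembles. By Eq.~\eqref{eq:kms}, $\|W_j\|^2\le\langle W_j^2\rangle$.

For $j=1,2$, let $Q_j^A$ be the correlation map of $\alpha$ from $A_0$ to $A_j$, and put $P_A:=\frac12\sum_j(Q_j^A)^*Q_j^A$. Define $Q_j^B$ and $P_B$ in the same way. The correlation maps of $\alpha\ox\beta$ are $Q_j:=Q_j^A\ox Q_j^B$. By Eq.~\eqref{eq:contraction}, the map $P:=\frac12\sum_jQ_j^*Q_j$ satisfies $P\le P_A\ox1$ and $P\le1\ox P_B$.

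Fix $\zeta>0$. Lemma~\ref{lem:tree} gives POVMs on $A_0$ and $B_0$ whose maps $\Gamma_A,\Gamma_B$ obey
\begin{align}
1-\Gamma_A\ox\Gamma_B
\le(1-\Gamma_A)\ox1+1\ox(1-\Gamma_B)
\le7(1-P)+2\zeta.
\label{eq:two-sides}
\end{align}
Take the ensembles defined by these POVMs. By Eq.~\eqref{eq:gamma}, the left side of Eq.~\eqref{eq:agreement} equals $\langle W_0^2\rangle-\langle W_0,(\Gamma_A\ox\Gamma_B)W_0\rangle$. Expanding $\|Q_jW_0-W_j\|^2\ge0$ gives
\begin{align}
\|Q_jW_0\|^2\ge2\langle W_0W_j\rangle-\|W_j\|^2.
\end{align}
With Eq.~\eqref{eq:two-sides}, the average variance is therefore at most
\begin{align}
\langle W_0^2\rangle+6\|W_0\|^2+\frac72\sum_{j=1}^2\bigl(\|W_j\|^2-2\langle W_0W_j\rangle\bigr)+2\zeta\|W_0\|^2
\le7D+2\zeta\|W_0\|^2.
\end{align}
Choosing $\zeta$ small enough proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deviation}]
Both sides are linear in the state, so assume that it is a product state. Let $K_0,K_1,K_2$ be disjoint sets of $t:=\lfloor n/3\rfloor$ pairs. Apply Lemma~\ref{lem:agreement} with $W_j$ the average of the copies of $W$ in $K_j$. Every pair marginal of $\alpha^x\ox\beta^y$ is a product state, so the mean $\mu$ of $\bar w_{K_0}$ in this state is at most $\hs(W)$. Hence $(\bar w_{K_0}-\hs(W))_+^2\le(\bar w_{K_0}-\mu)^2$. Averaging over $x,y$ and letting $\eta\to0$ yields
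\begin{align}
\EE\bigl(\bar w_{K_0}-\hs(W)\bigr)_+^2\le\frac72\sum_{j=1}^2\EE(\bar w_{K_0}-\bar w_{K_j})^2.
\label{eq:block}
\end{align}

Now choose the sets uniformly at random. For fixed outcomes, a uniform permutation $\pi$, and coefficients with $\sum_ic_i=0$, the mean of $(\sum_ic_iw_{\pi(i)})^2$ is $s^2\sum_ic_i^2$. Thus disjoint random sets of prescribed sizes satisfy
\begin{align}
\EE_{K,K'}(\bar w_K-\bar w_{K'})^2=s^2\left(\frac1{|K|}+\frac1{|K'|}\right).
\label{eq:sampling}
\end{align}
The right side of Eq.~\eqref{eq:block} therefore averages to $14\,\EE s^2/t$. By Jensen's inequality, the left side averages to at least $\EE(\bar w-\hs(W))_+^2$.
\end{proof}

\subsection{Reconstruction by a single measurement}
\label{sec:tree}

We now construct the POVM used above. It must work for all observables simultaneously, because the witness may involve arbitrarily many noncommuting operators on each side.

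\begin{lemma}[Reconstruction]
\label{lem:tree}
Let $\alpha$ be a state on $A_0A_1A_2$ with full-rank one-system marginals $\alpha_0,\alpha_1,\alpha_2$. Let $Q_j$ be its correlation map from $A_0$ to $A_j$, and put $P:=\frac12(Q_1^*Q_1+Q_2^*Q_2)$. For every $\zeta>0$ there is a finite POVM $E$ on $A_0$ such that
\begin{align}
1-\Gamma_E\le\frac72(1-P)+\zeta.
\label{eq:tree}
\end{align}
\end{lemma}

\begin{proof}
The spectrum of $P$ lies in $[0,1]$. Let $\mathcal V$ be the span of its eigenvectors with eigenvalue at least $5/7$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. For a positive function $v$ on $[5/7,1]$, say that a POVM $E$ has \emph{noise at most $v$} if every $X\in\mathcal V$ has an estimator $f_X$ with
\begin{align}
R_Ef_X=X,
\qquad
\|f_X\|^2\le\langle X,v(P)X\rangle.
\label{eq:noise}
\end{align}
For an informationally complete POVM, $R_E$ is surjective. Such a POVM has noise at most a constant, which may depend on $\alpha$ and on the dimension.

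Suppose that $E$ has noise at most $v$. Since $Q_j$ is positive and unital, $\{Q_jE_x\}$ is a POVM on $A_j$. We measure both $A_1$ and $A_2$ in this way and take the pretty good measurement of the ensemble induced on $A_0$:
\begin{align}
E'_{xy}:=\alpha_0^{-1/2}\tr_{A_1A_2}\bigl[(I\ox Q_1E_x\ox Q_2E_y)\alpha\bigr]\alpha_0^{-1/2}.
\end{align}
This is again a POVM on $A_0$, and
\begin{align}
\sum_yE'_{xy}=Q_1^*Q_1E_x,
\qquad
\sum_xE'_{xy}=Q_2^*Q_2E_y.
\label{eq:marginals}
\end{align}
Its outcome distribution is $p'_{xy}=\tr\alpha_{A_1A_2}(Q_1E_x\ox Q_2E_y)$, and both marginals of $p'$ equal $p$.

For $X\in\mathcal V$, put $Y:=P^{-1}X\in\mathcal V$ and $f'_X(x,y):=\frac12(f_Y(x)+f_Y(y))$. Equation~\eqref{eq:marginals} gives $R_{E'}f'_X=PY=X$. By Eq.~\eqref{eq:contraction},
\begin{align}
\|f'_X\|^2
&=\frac12\|f_Y\|^2+\frac12\tr\alpha_{A_1A_2}(Q_1Y\ox Q_2Y)\nonumber\\
&\le\frac12\|f_Y\|^2+\frac14\bigl(\|Q_1Y\|^2+\|Q_2Y\|^2\bigr)
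\le\frac12\bigl\langle Y,(v(P)+P)Y\bigr\rangle.
\end{align}
Hence $E'$ has noise at most
\begin{align}
v'(\lambda):=\frac{v(\lambda)+\lambda}{2\lambda^2}.
\label{eq:recursion}
\end{align}
On $[5/7,1]$ we have $2\lambda^2\ge50/49$, so this recursion converges uniformly to $\lambda/(2\lambda^2-1)$ from any constant initial value. After finitely many steps we obtain a POVM $E$ with noise at most $v$, where
\begin{align}
1-\frac1{v(\lambda)}\le1-2\lambda+\frac1\lambda+\zeta=(1-\lambda)\left(2+\frac1\lambda\right)+\zeta\le\frac72(1-\lambda)+\zeta.
\label{eq:limit}
\end{align}

For Hermitian $Z$, use the estimator of $X:=v(P)^{-1}\Pi Z$. Expanding $\|R_E^*Z-f_X\|^2\ge0$ and applying Eq.~\eqref{eq:noise} gives
\begin{align}
\langle Z,\Gamma_EZ\rangle\ge2\langle Z,X\rangle-\|f_X\|^2\ge\langle Z,v(P)^{-1}\Pi Z\rangle.
\end{align}
Thus $1-\Gamma_E\le1-v(P)^{-1}\Pi$, and the right side is a function of $P$. On eigenvalues $\lambda\ge5/7$ it is bounded by Eq.~\eqref{eq:limit}. On eigenvalues $\lambda<5/7$ it equals $1\le\frac72(1-\lambda)$. This proves Eq.~\eqref{eq:tree}.
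\end{proof}

\begin{remark}
The estimator is a rescaled average over the leaves of a binary tree, and $2\lambda^2>1$ is the Kesten--Stigum condition. This second-moment argument comes from classical reconstruction on trees~\cite{KS66,EKPS00}. Here we apply it to a tree generated from one tripartite state. With Bob's systems trivial, Lemma~\ref{lem:agreement} is a mean-square stability statement for the no-broadcasting theorem~\cite{BCFJS96}. Brand\~ao, Piani and Horodecki~\cite{BPH15} obtain classicality in the stronger diamond norm, with a number of receivers that grows with the dimension.
\end{remark}

\subsection{Parallel repetition}

We next bound the probability of passing all $n$ tests.

\begin{theorem}[Dimension-free parallel repetition]
\label{thm:repetition}
Let $c=10^{-6}$. For all finite-dimensional $A,B$, every nonzero $0\le M\le I$ on $AB$, and every $n\ge1$,
\begin{align}
\frac1{\hs(M^{\ox n})}-1\ \ge\ c\,n\left(\frac1{\hs(M)}-1\right).
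\label{eq:repetition}
\end{align}
In particular, $\hs(M^{\ox n})\le\hs(M)^{cn/2}$ whenever $\hs(M)^n\ge1/2$.
\end{theorem}

If $\hs(M)=1-\varepsilon$, Theorem~\ref{thm:deviation} gives decay of order $1/(n\varepsilon^2)$. To reach $1/(n\varepsilon)$, we apply Lemma~\ref{lem:agreement} repeatedly. Each round discards two small blocks and halves the bound on the mean failure rate, which reduces the variance in the next round.

\begin{lemma}[Lower tail of the number of failures]
\label{lem:tail}
Let $0\le M\le I$ and $\varepsilon:=1-\hs(M)>0$. Let $y_1,\dots,y_n\in[0,1]$ be the outcomes of measuring the observable $I-M$ on each pair of a separable state. Then
\begin{align}
\Pr\left[\sum_{i=1}^ny_i\le\frac{n\varepsilon}4\right]\le\frac{13000}{n\varepsilon}.
\end{align}
\end{lemma}

\begin{proof}
Assume $n\varepsilon>13000$, and let $J$ be the least integer with $2^J\varepsilon>1$. For $1\le j\le J$, put $t_j:=\lceil2^{-j/2}n/12\rceil$. Define $n_J:=n$ and $n_{j-1}:=n_j-2t_j$. Since $J\le2/\varepsilon$,
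\begin{align}
\sum_{j=1}^J2t_j\le\frac{n}{6(\sqrt2-1)}+2J\le\frac n2.
\end{align}
Thus every $n_j$ is at least $n/2$, and $n_{j-1}\ge t_j$.

Let $\delta_j$ be the supremum of $\Pr[\sum_{i=1}^{n_j}y_i\le n\varepsilon/4]$ over product states of $n_j$ pairs with $\EE\bar y<2^j\varepsilon$, with $\delta_j:=0$ if there are none. Every product state has $\varepsilon\le\EE\bar y\le1$. Hence $\delta_0=0$, and it suffices to bound $\delta_J$.

Take $j\ge1$ and a state admissible for $\delta_j$. Partition its pairs into $K_0,K_1,K_2$ of sizes $n_{j-1},t_j,t_j$, and let $W_0,W_1,W_2$ be the block averages of $I-M$. The sample variance of the $y_i$ is at most $2\bar y$. By Eq.~\eqref{eq:sampling}, some partition has
\begin{align}
D\le\frac{2^{j+2}\varepsilon}{t_j}.
\end{align}
Use Lemma~\ref{lem:agreement} to decompose the marginal on $K_0$ into product states. The event in the definition of $\delta_j$ implies
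\begin{align}
\sum_{i\in K_0}y_i\le\frac{n\varepsilon}4,
\label{eq:event}
\end{align}
and this in turn implies $\bar y_{K_0}\le\varepsilon/2$.

In a component where $\bar y_{K_0}$ has mean below $2^{j-1}\varepsilon$, the event~\eqref{eq:event} has probability at most $\delta_{j-1}$. In any other component, it forces $\bar y_{K_0}$ to lie at least $2^{j-2}\varepsilon$ below its mean. Chebyshev's inequality and $\eta\to0$ give
\begin{align}
\delta_j\le\delta_{j-1}+\frac{7D}{(2^{j-2}\varepsilon)^2}
\le\delta_{j-1}+\frac{448}{2^j\varepsilon t_j}
\le\delta_{j-1}+\frac{5376\cdot2^{-j/2}}{n\varepsilon}.
\end{align}
Summing over $j$ proves the claim, because $5376/(\sqrt2-1)<13000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repetition}]
Write $h:=\hs(M)$ and $h_n:=\hs(M^{\ox n})$. We may assume $h<1$. Put $g:=1/h-1$ and $C:=30000$. We first prove
\begin{align}
h_n\le\frac{C}{ng}\qquad\text{for all }n\ge1.
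\label{eq:decay}
\end{align}
Let $w_i\in[0,1]$ be the outcomes of measuring the observable $M$ on a separable state attaining $h_n$, so that $h_n=\EE\prod_iw_i$.

If $h\ge1/2$, then $g\le2\varepsilon$ with $\varepsilon=1-h$. Since $\prod_iw_i\le\exp(-\sum_iy_i)$, Lemma~\ref{lem:tail} gives
\begin{align}
h_n\le\frac{13000}{n\varepsilon}+e^{-n\varepsilon/4}\le\frac{13002}{n\varepsilon}\le\frac C{ng}.
\end{align}
If $h<1/2$ and $n\ge3$, distinguishing the cases $\bar w\le3/4$ and $\bar w>3/4$ shows that
\begin{align}
\prod_iw_i\le\bar w^n\le(3/4)^{n-1}\bar w+16(\bar w-h)_+^2.
\end{align}
We have $\EE\bar w\le h$, $s^2\le\frac32\bar w$, $\lfloor n/3\rfloor\ge n/5$ and $n(3/4)^{n-1}<2$. Theorem~\ref{thm:deviation} then yields $h_n\le1682h/n$. Since $h\le1/g$, Eq.~\eqref{eq:decay} follows. For $n\le2$ it follows from $h_n\le h$.

If $ng\ge2C$, Eq.~\eqref{eq:decay} gives $1/h_n-1\ge ng/(2C)$. Otherwise, let $\ell:=\lceil2C/(ng)\rceil\le4C/(ng)$. Tensor products of optimal states show that $h_n^\ell\le h_{\ell n}\le1/2$, so
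\begin{align}
\frac1{h_n}-1\ge2^{1/\ell}-1\ge\frac{\ln2}{4C}\,ng.
\end{align}
Both cases imply Eq.~\eqref{eq:repetition}. Finally, put $u:=n\ln(1/h)\le ng$. If $u\le\ln2$, then $h_n\le(1+cu)^{-1}\le e^{-cu/2}$.
\end{proof}

\subsection{States and channels: consequences and tightness}

Let $\Delta(\rho)$ be the minimum of $\frac12\|\rho-\sigma\|_1$ over separable $\sigma$.

\begin{corollary}[Collective preparation]
\label{cor:states}
Let $\rho$ be an entangled state and $\Delta:=\Delta(\rho)$. Every state $\omega$ on $A^nB^n$ that can be prepared by local operations and classical communication from a maximally entangled state of Schmidt rank $r\ge1$ satisfies
\begin{align}
F(\rho^{\ox n},\omega)\le\frac{64\,r}{n\Delta^2}.
\label{eq:fidelity}
\end{align}
Moreover, $\Ef(\rho^{\ox n})\ge\log(n\Delta^2)-6$.
\end{corollary}

\begin{proof}
Such an $\omega$ is a mixture of pure states of Schmidt rank at most $r$. By Eq.~\eqref{eq:rank}, $\omega\le r\sigma$ for a separable $\sigma$, so it suffices to treat $r=1$. We may assume $n>64$.

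By the minimax theorem, some $0\le W\le I$ satisfies $\tr\rho W=\hs(W)+\Delta$. Consider the event $\bar w\ge\hs(W)+\Delta/2$. Under $\rho^{\ox n}$, it fails with probability at most $1/(n\Delta^2)$ by Chebyshev's inequality. Since $s^2\le n/(4(n-1))$, Theorem~\ref{thm:deviation} bounds its probability under any separable state by
\begin{align}
\frac{42n}{(n-1)(n-2)\Delta^2}\le\frac{49}{n\Delta^2}.
\end{align}
Monotonicity of the fidelity under this test gives $\sqrt F\le(7+1)/(\sqrt n\,\Delta)$.

Each pure state $\psi$ has fidelity at least $2^{-S(\psi_A)}$ with a product state. Joint concavity of $\sqrt F$ and Jensen's inequality therefore give a separable state whose fidelity with $\rho^{\ox n}$ is at least $2^{-\Ef(\rho^{\ox n})}$. Equation~\eqref{eq:fidelity} with $r=1$ proves the last claim.
\end{proof}

\paragraph{Channels and proof systems.}
For a channel $\mathcal N$ with Stinespring isometry $V$, the largest eigenvalue of any output is $\nu=\hs(VV^\dagger)$. Applying Theorem~\ref{thm:repetition} to $VV^\dagger$ bounds the minimum output entropy of every tensor power:
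\begin{align}
S_{\min}(\mathcal N^{\ox n})\ge\log\bigl(1+cn(\nu^{-1}-1)\bigr).
\end{align}
The theorem also applies to the acceptance operator of a $\mathsf{QMA}(2)$ verifier. If the soundness is $1-\varepsilon$, requiring acceptance in $O(1/(\varepsilon\delta))$ parallel runs reduces it to $\delta$, whatever the length of the proofs. The amplification of Harrow and Montanaro~\cite{HM13} is exponential, but it first replaces the verifier by a different one.

\paragraph{Tightness.}
With $g=\hs(M)^{-1}-1$, independent inputs show that the left side of Eq.~\eqref{eq:repetition} is at most $(1+g)^n-1$. This is at most $2ng$ when $ng\le1$, so the theorem is optimal up to its constant in that range. The antisymmetric projector shows that $c$ cannot exceed $1/2$~\cite{GHP10}. The order $\Delta^{-2}$ of the number of copies in Corollary~\ref{cor:states} is also optimal. Indeed, $\sqrt{1-\varepsilon}\ket{00}+\sqrt\varepsilon\ket{11}$ has $\Delta\ge\sqrt{\varepsilon(1-\varepsilon)}$, while $n$ copies have fidelity $(1-\varepsilon)^n$ with a product state.

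\section{Collective preparation of Bell-diagonal states}
\label{sec:bell}

Lemma~\ref{lem:agreement} needs three blocks, and it allows two pairs to share their entanglement. We show that Bell-diagonal states can do so almost perfectly.

\subsection{A saving of one half}

Let $A$ and $B$ consist of $m$ qubits each, and put $d=2^m$ and $k=2m$. Take the anticommuting Pauli operators
\begin{align}
\gamma_{2j-1}:=Z^{\ox(j-1)}\ox X\ox I^{\ox(m-j)},
\qquad
\gamma_{2j}:=Z^{\ox(j-1)}\ox Y\ox I^{\ox(m-j)}.
\end{align}
For an odd positive integer $R$, set $b:=1/R$ and $x:=kb^2$, and define
\begin{align}
T:=\sum_{j=1}^k\gamma_j\ox\overline{\gamma_j},
\qquad
\rho_{m,R}:=\frac{(I+bT)^2}{d^2(1+x)}.
\end{align}
The terms of $T$ commute and are diagonal in the $m$-fold Bell basis. Since $\tr T=0$ and $\tr T^2=kd^2$, the operator $\rho_{m,R}$ is a Bell-diagonal state. The eigenvalues of $T$ are even integers, so $G:=|I+bT|$ is invertible.

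\begin{theorem}[Bell-diagonal states]
\label{thm:bell}
Let $R$ be the least odd integer with $R\ge\sqrt k\,(\ln k)^2$. As $m\to\infty$,
\begin{align}
(\ln2)\Ef(\rho_{m,R})=\frac{1+o(1)}{(\ln m)^3},
\qquad
\Ec(\rho_{m,R})\le\left(\frac12+o(1)\right)\Ef(\rho_{m,R}).
\end{align}
In addition, $(\ln2)\Ec(\rho_{500,141})<0.262$ and $(\ln2)\Ef(\rho_{500,141})>0.274$.
\end{theorem}

The upper bound comes from one pure state with two marginals equal to $\rho_{m,R}$. The lower bound is an affine entropy inequality involving $G^{-1}$. It uses two estimates, proved in Appendix~\ref{app:estimates}.

\begin{lemma}[Estimates on product vectors]
\label{lem:majorana}
For unit vectors $u,u'$ in $A$ and $v,v'$ in $B$, we have $|\bra{uv}T\ket{u'v'}|\le2$ and $|\bra{uv}T\ket{uv}|\le1$. For every real $\theta$,
\begin{align}
\hs(e^{\theta T})\le\sqrt2\,e^{k\theta^2}.
\label{eq:subgaussian}
\end{align}
\end{lemma}

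Write $G=I+bT+H$ with $H:=2b(-T-R)_+\ge0$. The scalar inequality $t_+\le e^{\theta t-1}/\theta$ at $\theta=R/(2k)$, together with Eq.~\eqref{eq:subgaussian}, gives
\begin{align}
\hs(H)\le\delta:=\frac{4\sqrt2}{e}\,x\,e^{-1/(4x)}.
\label{eq:delta}
\end{align}
The maximally mixed state is separable, so
\begin{align}
\tr\rho_{m,R}G^{-1}=\frac{\tr G}{d^2(1+x)}\le\frac{1+\delta}{1+x}.
\label{eq:mean}
\end{align}
We will also use the following consequence of $\|G^{-1/2}\psi-G^{1/2}\xi\|^2\ge0$:
\begin{align}
\bra\psi G^{-1}\ket\psi\ge2\operatorname{Re}\langle\xi|\psi\rangle-\bra\xi G\ket\xi.
\label{eq:variational}
\end{align}

\begin{lemma}[Affine entropy bound]
\label{lem:affine}
Let $L:=\ln k$, and let $R$ be the least odd integer with $R\ge\sqrt kL^2$. For all sufficiently large $m$, we have $\delta\le b$, and every unit vector $\psi$ on $AB$ satisfies
\begin{align}
(\ln2)S(\psi_A)\ge L\bigl(1-2b-\bra\psi G^{-1}\ket\psi\bigr).
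\end{align}
\end{lemma}

\begin{proof}
All estimates below hold for large $k$, uniformly in $\psi$. Since $x\le L^{-4}$, we have $\delta\le3e^{-L^4/4}$ and hence $k^2\delta\le b$.

Write $\psi=\sum_{l\ge0}\sqrt{\lambda_l}\ket{u_lv_l}$ in Schmidt form, with $\lambda_0$ largest. Put $a:=8bL$, so that $k^{-2}<a^2\le1/k$. Call an index $l\ge1$ \emph{light} if $\sqrt{\lambda_l}<a$ and \emph{heavy} otherwise. Let $y$ and $z$ be the total weights of the light and heavy indices. Because $\lambda_l\le1/2$ for $l\ge1$,
\begin{align}
(\ln2)S(\psi_A)\ge yL+z\ln2.
\label{eq:entropy}
\end{align}

Let $\xi'$ be the sum of the heavy terms, and put $\xi:=\sqrt{\lambda_0}\ket{u_0v_0}+\xi'$. There are fewer than $k^2$ heavy indices, so $\xi$ has Schmidt rank at most $k^2$. Equation~\eqref{eq:rank} gives $\bra\xi H\ket\xi\le k^2\delta\le b$. Jensen's inequality and Eqs.~\eqref{eq:rank} and~\eqref{eq:subgaussian} give
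\begin{align}
\bra{\xi'}T\ket{\xi'}\le z\inf_{\theta>0}\frac{\ln(\sqrt2k^2)+k\theta^2}{\theta}\le3z\sqrt{kL}.
\end{align}
The heavy Schmidt coefficients $\sqrt{\lambda_l}$ sum to at most $z/a$. Lemma~\ref{lem:majorana} therefore yields
\begin{align}
b\bra\xi T\ket\xi\le b+\frac{4bz}a+3z\sqrt{xL}
\le b+z\left(\frac1{2L}+\frac3{L^{3/2}}\right)\le b+\frac{z\ln2}L.
\end{align}
Since $\langle\xi|\psi\rangle=\|\xi\|^2=1-y$, Eq.~\eqref{eq:variational} gives
\begin{align}
\bra\psi G^{-1}\ket\psi\ge1-y-\frac{z\ln2}L-2b.
\end{align}
Comparing this with Eq.~\eqref{eq:entropy} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bell}]
For any $m$ and odd $R$, let $\Phi$ be the standard maximally entangled vector of dimension $d$, and consider
\begin{align}
\ket\Psi:=\frac{(I+bT)_{AB}}{\sqrt{1+x}}\,\ket\Phi_{AA'}\ket\Phi_{BB'}.
\end{align}
Its marginals on $AB$ and $A'B'$ are $\rho_{m,R}$ and its transpose. They coincide because $\overline{\gamma_j}=\pm\gamma_j$. The vectors $\Phi$ and $(\gamma_j\ox I)\Phi$ are orthonormal. Hence the Schmidt probabilities of $\Psi$ across $AA':BB'$ are $1/(1+x)$ and $k$ copies of $b^2/(1+x)$, and
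\begin{align}
(\ln2)S(\Psi_{AA'})=\ln(1+x)+\frac{2x\ln R}{1+x}.
\label{eq:two-copy}
\end{align}
Monotonicity of $\Ef$ and Eq.~\eqref{eq:broadcast} give
\begin{align}
\Ef(\rho_{m,R})\le S(\Psi_{AA'}),
\qquad
\Ec(\rho_{m,R})\le\frac12S(\Psi_{AA'}).
\label{eq:upper}
\end{align}

For the stated choice of $R$, we have $x=(1+o(1))L^{-4}$ and $b=o(x)$. Thus Eq.~\eqref{eq:two-copy} equals $(1+o(1))xL$. Averaging Lemma~\ref{lem:affine} over any ensemble for $\rho_{m,R}$ and using Eq.~\eqref{eq:mean} gives
\begin{align}
(\ln2)\Ef(\rho_{m,R})\ge L\left(\frac x{1+x}-3b\right)=(1-o(1))xL.
\end{align}
This proves both asymptotic statements. The finite instance is checked in Appendix~\ref{app:finite}.
\end{proof}

\subsection{Comparison with earlier counterexamples}

Feeding a maximally entangled state into two conjugate copies is the standard way to obtain additivity violations~\cite{HW08,Has09}, and far smaller counterexamples are known for general channels~\cite{Fang26b,CLW26}. What Theorem~\ref{thm:bell} adds is a factor of two, in closed form, for states diagonal in the Bell basis. Salek et al.~\cite{SNSEL26} showed that Majorana correlations give a nonadditive entanglement of formation under the fermionic parity superselection rule. Our states are ordinary qubit states. The role of that rule is played by Lemma~\ref{lem:majorana}, which prevents a product state from having a large expectation of $T$.

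\section{Conclusion}

We have shown that repeating any bipartite test increases the odds against separable states at least linearly, with a constant independent of the dimension. Consequently, $O(\Delta^{-2})$ copies of an entangled state cannot be imitated well without entanglement, even collectively. We have also shown that collective preparation can asymptotically halve the cost of multi-qubit Bell-diagonal states. Each such state is the Choi state of a Pauli channel whose simulation cost equals the cost of the state~\cite{Wil18}, so the same saving applies to these channels.

Exponential decay in Theorem~\ref{thm:repetition} remains open, and so does a lower bound on $\Ec(\rho)$ that depends only on $\Delta(\rho)$. Lemma~\ref{lem:agreement} controls second moments, whereas these problems concern exponentially rare events. We also do not know whether $\Ec/\Ef$ can fall below $1/2$.

\appendix
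\section{Calculations for the anticommuting family}
\label{app:estimates}

We prove Lemma~\ref{lem:majorana}. For a real vector $t$, anticommutation gives $(\sum_jt_j\gamma_j)^2=|t|^2I$. Hence the real and imaginary parts of the vector $(\bra u\gamma_j\ket{u'})_j$ each have Euclidean norm at most one, and the imaginary part vanishes when $u=u'$. The same holds for the operators $\overline{\gamma_j}$. Cauchy--Schwarz proves the two bounds on matrix elements.

For $K\subseteq\{1,\dots,k\}$, let $\gamma_K$ be the ordered product of the $\gamma_j$ with $j\in K$. With $\tau:=\tanh\theta$,
\begin{align}
e^{\theta T}=(\cosh\theta)^k\sum_K\tau^{|K|}\,\gamma_K\ox\overline{\gamma_K}.
\end{align}
Partial transposition on $B$ replaces $\overline{\gamma_K}$ by $\gamma_K^\dagger=(-1)^{|K|(|K|-1)/2}\gamma_K$. As in Ref.~\cite{EZ15}, we write this sign as $\operatorname{Re}[(1-i)i^{|K|}]$. The partial transpose of $e^{\theta T}$ is therefore the Hermitian part of
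\begin{align}
(1-i)(\cosh\theta)^k\prod_{j=1}^k\bigl(I+i\tau\,\gamma_j\ox\gamma_j\bigr).
\end{align}
Each factor in the product is $\sqrt{1+\tau^2}$ times a unitary. The operator norm is thus at most $\sqrt2(\cosh2\theta)^{k/2}\le\sqrt2e^{k\theta^2}$. Partial transposition maps product states to product states, which proves Eq.~\eqref{eq:subgaussian}.

\section{A finite instance}
\label{app:finite}

Take $m=500$ and $R=141$. Then $k=1000$ and $0.05029<x<0.05030$, and Eq.~\eqref{eq:delta} gives $\delta<0.00073$. In particular, $1-b<0.993$ and $2b+\delta<0.015$.

Let $\psi=\sum_l\sqrt{\lambda_l}\ket{u_lv_l}$ be a Schmidt decomposition with all $\lambda_l>0$, and let $\xi=\sum_l\xi_l\ket{u_lv_l}$ with $\xi_l\ge0$. Since $H\ge0$, its matrix elements between unit product vectors have modulus at most $\delta$. Lemma~\ref{lem:majorana} and Cauchy--Schwarz give
\begin{align}
\bra\xi G\ket\xi\le(1-b)\sum_l\xi_l^2+(2b+\delta)\Bigl(\sum_l\xi_l\Bigr)^2
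\le\sum_l\xi_l^2\left(0.993+\frac{0.015}{\lambda_l}\right).
\end{align}
Choose $\xi_l:=\sqrt{\lambda_l}/(0.993+0.015/\lambda_l)$ in Eq.~\eqref{eq:variational}. This yields
\begin{align}
(\ln2)S(\psi_A)+7\bra\psi G^{-1}\ket\psi\ge\sum_l\lambda_l\,\varphi(1/\lambda_l),
\qquad
\varphi(r):=\ln r+\frac7{0.993+0.015r}.
\end{align}
The critical points of $\varphi$ solve $(0.993+0.015r)^2=0.105r$. They are a local maximum near $r=13.7$ and a local minimum near $r=320.6$, where $\varphi>6.97$. Hence $\varphi(r)\ge\varphi(1)>6.944$ for all $r\ge1$. Averaging over an ensemble and using Eq.~\eqref{eq:mean} gives
\begin{align}
(\ln2)\Ef(\rho_{500,141})>6.944-7\cdot\frac{1.00073}{1.05029}>0.274.
\end{align}
The right side of Eq.~\eqref{eq:two-copy} is less than $0.5232$, so Eq.~\eqref{eq:upper} gives $(\ln2)\Ec(\rho_{500,141})<0.262$.

\end{document}
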